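\documentclass{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newcommand{\A}{\mathcal A}
\newcommand{\E}{\mathbb E}

\begin{document}

\title{Near-Optimal Pool Testing by Counting Positives}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Pool testing determines who is positive in a population by testing
mixtures of samples. Brier, Dervishi, G\'eraud-Stewart, Naccache and
Yifrach-Stav introduced a family of exact algorithms for this task, and
stated that at every risk level below $0.23$ one of them reaches $99\,\%$
of the entropy bound.

We give a short proof, valid up to risk level $0.235$. In these algorithms
the number of tests can be read off from the number of positives found.
This reduces the theorem to three elementary functions and five values of
the binary entropy. The proof also says which algorithm to use.

\keywords{Pool Testing, Entropy, Adaptive Algorithms, Convexity}
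\end{abstract}

\section{Introduction}

This paper concerns the number of pool tests needed to classify every
member of a population as positive or negative. Following Brier et
al.~\cite{brier}, we call a strategy \emph{near-optimal} if it obtains on
average more than $0.99$ bits of information per test.

Their main result \cite[Sect.~3.4]{brier} is that, for every risk level
$x<0.23$, one of their algorithms $\A_{2^nk}$ with $k\in\{1,3,5\}$ is
near-optimal. We prove this for the same algorithms, together with their
urgency guarantee (Theorem~\ref{thm:main}). Only definitions are taken
from \cite{brier}.

The method is to count tests \emph{per positive}. A run of $\A_3$ or $\A_4$
costs exactly one test, plus two for each positive it finds, and $\A_5$
obeys a similar rule. Doubling the pool size costs one more test per
positive, and that test is worth more than $0.99$ bits. It is then enough
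to treat one interval of risk levels, on which a line with three segments
separates cost from entropy.

\subsection{The Entropy Bound}

Individuals are positive independently, with a known probability $x$ called
the \emph{risk level}. A test on a pool is positive exactly when the pool
has a positive member. Let
\[
H(x)=-x\log_2x-(1-x)\log_2(1-x).
\]
If a strategy classifies $N$ individuals without error, its sequences of
outcomes form a prefix code for their statuses. By Shannon's source coding
bound it needs at least $NH(x)$ tests on average. A near-optimal strategy
is therefore within a factor $1/0.99$ of the best one.

\subsection{Background and Related Work}

\paragraph{Classical strategies.}
Pool testing goes back to Dorfman~\cite{dorfman}, and its comparison with
entropy to Sobel and Groll~\cite{sobel}. Ungar~\cite{ungar} proved that
individual testing is optimal for $x>(3-\sqrt5)/2$. As $H<0.96$ at that
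threshold, some restriction on $x$ is unavoidable.
Aldridge~\cite{aldridge} obtained more than $0.95$ bits per test for all
$x\le1/2$ with a version of Hwang's binary splitting~\cite{hwang}.

\paragraph{The 99\,\% theorem.}
In \cite{brier}, costs are found by summing over the leaves of decision
trees, one of them infinite. The crossings of the cost curves are located
as roots of polynomials of degree up to nine. Efficiencies are then
reported, and the conclusion for all $x<0.23$ is stated without a written
argument. We know of no later proof.

\paragraph{Borrowed ideas.}
Charging tests to positives is standard for binary splitting
\cite{hwang,aldridge}. Cost per positive is also the measure used by Zaman
and Pippenger~\cite{zaman}, who follow Wolf~\cite{wolf} in relating nested
testing to codes for the geometric distribution. Identity
\eqref{eq:entropy} expresses the decomposition of a geometric variable into
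quotient and remainder, as in Golomb's codes~\cite{golomb}. That the tests
which undo a pairing are almost fair is remarked in
\cite[Sect.~4.2]{brier}. We add the exact counts \eqref{eq:t3} and
\eqref{eq:t5} for the two algorithms with overlapping pools, and the
convexity argument that they make possible.

\section{Preliminaries}

\subsection{Description of Algorithms}

Throughout, $q=1-x$, and $p=1-q^2=x(1+q)$ is the risk level of a pair.
Individuals are denoted $A,B,C,\dots$ For a pool $S$, we write $S^+$ and
$S^-$ for the events that it is positive and negative.

Individuals wait in a queue, taken for now to be infinite. A \emph{run} of
an algorithm draws individuals as it needs them, classifies at least one,
and returns the rest to the front of the queue. We call an algorithm
\emph{lossless} if each complete sequence of outcomes occurs \emph{if and
only if} the individuals it classifies have the announced statuses. The
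announcements are then correct. Moreover, given the outcomes, all other
individuals are still independent with risk level $x$.

To \emph{split} a pair $UV$ known to be positive is to test $V$. This
partitions $(UV)^+$ into the events $V^+$ and $U^+V^-$. Thus a split uses
one test, finds exactly one positive, and always classifies $V$.

\subsection{Cost per Individual and Cost per Positive}

Let $T$, $L$ and $K$ be the numbers of tests made, individuals classified
and positives found in one run. As in \cite{brier}, the \emph{cost} of the
algorithm is $f(x)=\E T/\E L$. Near-optimality means $0.99f(x)<H(x)$.

\begin{lemma}\label{lem:count}
A lossless algorithm has $\E K=x\,\E L$, and so $f(x)/x=\E T/\E K$.
\end{lemma}

\begin{proof}
For each individual, losslessness gives
$\Pr(\text{positive, unclassified})=x\Pr(\text{unclassified})$.
Subtracting this from $\Pr(\text{positive})=x$ gives
$\Pr(\text{positive, classified})=x\Pr(\text{classified})$.
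Now sum over the queue. \qed
\end{proof}

\begin{remark}\label{rem:finite}
For the algorithms below, a finite population of size $N$ needs at most
$(f(x)+o(1))N$ tests on average. To see this, extend the queue with
fictitious individuals of risk level $x$. Let $\tau$ be the number of runs
needed to classify more than $N$ individuals. Runs are independent and
identically distributed, so $\E\tau\sim N/\E L$ by the elementary renewal
theorem. By Wald's identity these runs use $\E\tau\,\E T$ tests on average.
On the real population, stop when the first fictitious individual is
requested, which is no later than run $\tau$. Only the boundedly many
individuals held by the current run are then unclassified, and we test them
one by one.
\end{remark}

\section{Algorithms for a Homogeneous Population}

We restate the algorithms of \cite{brier} in a form suited to counting,
compute their costs, and compare these with $H$. (Some trees in
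\cite{brier} split a pair by testing its first member, which is equivalent
by symmetry.)

\subsection{Basic Algorithms}

\subsubsection{Algorithm $\A_1$.}
Test one individual.

\subsubsection{Algorithm $\A_3$.}
Test $ABC$, $CD$, $DE$, $C$ in this order, stopping at the first negative
outcome. Then split the positive pair shown in the table, if there is one.
\[
\begin{array}{c@{\qquad}l@{\qquad}c@{\qquad}c}
\text{first negative}&\text{equivalent event}&T&K\\ \hline
ABC&A^-B^-C^-&1&0\\
CD&(AB)^+\,C^-D^-&3&1\\
DE&C^+D^-E^-&3&1\\
C&(AB)^+\,C^-D^+&5&2\\
\text{none}&C^+\,(DE)^+&5&2
\end{array}
\]
In every case,
\begin{equation}\label{eq:t3}
T=2K+1.
\end{equation}

\subsubsection{Algorithm $\A_5$.}
Test $ABCDE$ and stop if it is negative ($T=1$, $K=0$). Otherwise test
$AB$, and if it is positive, split it and stop ($T=3$, $K=1$).

The remaining event is $A^-B^-(CDE)^+$. Here we make a \emph{pass}: test
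$EFG$, $CDG$, $G$ in this order until one is negative, then split the
positive pairs shown below. The second column includes the knowledge
$(CDE)^+$, and the counts are for this pass alone.
\[
\begin{array}{c@{\qquad}l@{\qquad}c@{\qquad}c}
\text{first negative}&\text{equivalent event}&\text{tests}&\text{positives}\\
\hline
EFG&(CD)^+\,E^-F^-G^-&2&1\\
CDG&C^-D^-E^+G^-&2&1\\
G&(CD)^+\,(EF)^+\,G^-&5&2\\
\text{none}&(CDE)^+\,G^+&3&1
\end{array}
\]
In the last row, replace $G$ by a new individual and make another pass. The
other rows end the run.

Each pass costs three tests per positive, except that the final pass costs
one test fewer. Two tests precede the passes. Hence, in all cases including
the two early stops,
\begin{equation}\label{eq:t5}
T=3K+\mathbf 1_{A^-B^-}.
\end{equation}

All three algorithms are lossless. Indeed, each event that ends a run is a
conjunction of individual statuses and disjoint positive pairs, and
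splitting turns the pairs into individual statuses. Each algorithm also has
an \emph{urgent position} in its first pool, whose occupant is classified in
every run. This is the only position in $\A_1$, position $C$ in $\A_3$, and
position $B$ in $\A_5$.

\subsection{Compound Algorithms}

Algorithm $\A_{2m}$ runs $\A_m$ on disjoint pairs, treating each as one
individual of risk level $p$. A pair declared negative gives two negative
individuals. A pair declared positive is split at once. This defines
$\A_{2^nk}$ for all $n\ge0$ and $k\in\{1,3,5\}$.

Losslessness is inherited, by the argument just given. So is the urgent
position: take the second member of the pair placed in the urgent position
of $\A_m$.

\subsection{Complexity Analysis}

Let $f_m$ be the cost of $\A_m$.

\paragraph{Algorithm $\A_3$.}
We have $\Pr(K\ge1)=1-q^3$ and $\Pr(K=2)=pqx+xp=p^2$. By
Lemma~\ref{lem:count},
\[
\E L=(1-q^3+p^2)/x=2+2q-q^3.
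\]
Taking expectations in \eqref{eq:t3} and dividing by $\E L$ gives
\begin{equation}\label{eq:f3}
f_3(x)=2x+\frac1{2+2q-q^3}.
\end{equation}

\paragraph{Algorithm $\A_5$.}
The pair $AB$ yields a positive with probability $p$. Passes begin with
probability $q^2(1-q^3)$. They continue until $G$ is negative, so there are
then $1/q$ of them on average. Each finds one positive, and the final pass
finds a second exactly on the event $A^-B^-(CD)^+(EF)^+$. Thus
\[
\E K=p+q(1-q^3)+q^2p^2=x\,(1+2q+2q^2+2q^3-q^4-q^5).
\]
By \eqref{eq:t5} we have $f_5(x)=3x+q^2/\E L$, that is,
\begin{equation}\label{eq:f5}
f_5(x)=3x+\frac1{g(q)},\qquad g(q)=q^{-2}+2(q^{-1}+q)+2-q^2-q^3.
\end{equation}

\paragraph{Algorithms $\A_{2m}$.}
Each positive pair found by $\A_m$ costs one more test and yields one
positive individual. So $(T,K)$ becomes $(T+K,K)$, and
Lemma~\ref{lem:count} gives
\begin{equation}\label{eq:cost}
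\frac{f_{2m}(x)}x=\frac{f_m(p)}p+1.
\end{equation}
Applying this twice to $f_1=1$ gives $f_4(x)/x=2+1/(1-q^4)$, or
\begin{equation}\label{eq:f4}
f_4(x)=2x+\frac1{(1+q)(1+q^2)}.
\end{equation}

Entropy obeys almost the same recursion:
\begin{equation}\label{eq:entropy}
\frac{H(x)}x=\frac{H(p)}p+H\Bigl(\frac1{2-x}\Bigr).
\end{equation}
Indeed, grouping the distribution $(x,qx,q^2)$ in two ways shows that its
entropy equals both $(1+q)H(x)$ and $H(p)+pH(x/p)$. Dividing by $p=x(1+q)$
gives \eqref{eq:entropy}.

\subsection{Cut-off Points and Near-Optimality}

We do not need the points where the cost curves cross. The round cut-offs
$0.14$ and $0.17$ suffice.

\begin{lemma}\label{lem:base}
Algorithm $\A_5$ is near-optimal on $[0.125,0.14]$, algorithm $\A_4$ on
$[0.14,0.17]$, and algorithm $\A_3$ on $[0.17,0.235]$.
\end{lemma}

\begin{proof}
Let $\ell$ be affine on each of the three intervals, with these values at
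their endpoints:
\[
\begin{array}{c@{\qquad}l@{\quad}l@{\quad}l@{\quad}l}
x&0.125&0.14&0.17&0.235\\ \hline
\ell(x)&0.545&0.59&0.664&0.7945\\
0.99\,\ell(x)&0.53955&0.5841&0.65736&0.786555\\
H(x)&0.54356\ldots&0.58423\ldots&0.65770\ldots&0.78662\ldots
\end{array}
\]
Since $H$ is concave, $H>0.99\,\ell$ on all of $[0.125,0.235]$. It remains
to bound each cost by $\ell$ on its own interval.

\emph{First interval.} Here $\ell(x)=3x+0.17$ and $q\le7/8$. The function
$g$ in \eqref{eq:f5} decreases on $(0,1)$, as is seen term by term. So
$g(q)\ge g(7/8)>5.9>1/0.17$, and $f_5<\ell$.

\emph{Second interval.} For $q\ge1/\sqrt3$, the functions $1/(1+q)$ and
$1/(1+q^2)$ are positive, decreasing and convex. Their product is thus
convex, and by \eqref{eq:f4} so is $f_4$. The endpoint values
$f_4(0.14)=0.58905\ldots$ and $f_4(0.17)=0.66355\ldots$ lie below $\ell$,
so $f_4<\ell$.

\emph{Third interval.} The denominator in \eqref{eq:f3} is positive and
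concave, so $f_3$ is convex. The endpoint values $f_3(0.17)=0.66381\ldots$
and $f_3(0.235)=0.79443\ldots$ lie below $\ell$, so $f_3<\ell$. \qed
\end{proof}

\begin{theorem}\label{thm:main}
Let $0<x\le0.235$. Let $n\ge0$ be the least integer for which
$z=1-(1-x)^{2^n}$ is at least $1/8$, and put
\[
m=\begin{cases}
5\cdot2^n&\text{if }z\le0.14,\\
2^{n+2}&\text{if }0.14<z\le0.17,\\
3\cdot2^n&\text{if }z>0.17.
\end{cases}
\]
Then $\A_m$ makes no errors, classifies the occupant of its urgent position
in every run, and satisfies $H(x)/f_m(x)>0.99$.
\end{theorem}

\begin{proof}
Only the inequality remains to be shown. We use induction on $n$, the case
$n=0$ being Lemma~\ref{lem:base}. If $n\ge1$, then $x<1/8$ and
$p<15/64<0.235$. At risk level $p$ the rule selects $n-1$ and $m/2$, so
$H(p)>0.99f_{m/2}(p)$. Also $1/2<1/(2-x)<8/15$, so
\[
H\Bigl(\frac1{2-x}\Bigr)>H\Bigl(\frac8{15}\Bigr)=0.9967\ldots>0.99.
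\]
By \eqref{eq:entropy} and \eqref{eq:cost},
\[
\frac{H(x)}x>0.99\Bigl(\frac{f_{m/2}(p)}p+1\Bigr)=0.99\,\frac{f_m(x)}x,
\]
which completes the induction. \qed
\end{proof}

By Remark~\ref{rem:finite} and the entropy bound, $\A_m$ therefore
classifies every sufficiently large population with an expected number of
tests at most $1/0.99$ times the minimum.

\section{Stratified Populations}

It is also stated in \cite[Sect.~4.3]{brier} that a group of any risk level
below $1/2$ can be handled at $99\,\%$ efficiency, given a sufficiently
large second group of risk level $y<0.18$. As an existence statement about
the two groups together, this follows from Theorem~\ref{thm:main} by
averaging.

Let $0<y\le0.235$, choose $m$ as in the theorem, and put
$\delta=H(y)-0.99f_m(y)>0$. Take $N$ individuals of any risk level and
$M\ge N/\delta$ of risk level $y$. Test the first group individually and
apply $\A_m$ to the second. The total entropy is at least $MH(y)$, and
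\[
MH(y)-0.99\bigl(N+(f_m(y)+o(1))M\bigr)\ge(0.01\,\delta-o(1))M,
\]
which is positive for large $M$. This argument needs a very large low-risk
group. We make no claim about the particular mixed algorithms
$\mathcal M_i$ of \cite{brier}.

\section{Open Questions}

\begin{itemize}
\item The homogeneous algorithms are reported in \cite{brier} to fall below
$99\,\%$ on a short interval around $x=1/4$. Is any strategy near-optimal
throughout that interval?
\item Algorithms $\A_3$ and $\A_4$ both satisfy $T=2K+1$, so each has cost
$2x+1/\E L$. For a given integer $r$ and risk level $x$, how large can
$\E L$ be for a lossless algorithm with $T=rK+1$?
\end{itemize}

\end{document}
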